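# On Coverage Error Expansions in Nonparametric Inference: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calonico, Cattaneo, and Farrell (2018) compare undersmoothing, bias correction, and robust bias correction by expanding the coverage probabilities of kernel-based confidence intervals. We give a short proof of these expansions. Instead of the Studentized ratio, we study its numerator minus the critical value times its denominator. This variable is a scalar sum of independent terms plus a quadratic form of order $(nh)^{-1}$, so no multivariate Edgeworth theory is needed and no moment of the ratio is computed. One proposition covers all three intervals, for both densities and local polynomial regression. The only result quoted is Esseen's smoothing inequality. The argument also corrects some printed constants and makes explicit a bias condition needed in the regression case.

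## 1 Introduction

A kernel-based confidence interval must deal with smoothing bias, and first-order asymptotics cannot rank the ways of doing so. Calonico, Cattaneo, and Farrell (2018, hereafter CCF) rank them by expanding coverage error, for densities in their Theorem 1 and for local polynomials in their Theorem 2. These expansions are the theoretical basis for preferring robust bias correction. This paper gives a simpler proof of them.

The original proof linearizes the $t$-statistic and removes the remainder by the delta method. It then appeals to the Edgeworth theory in Hall (1992a), which expands the law of a vector of sums and transforms the result. The coefficients come from a separate calculation of four moments of the ratio. For regression, these steps require an eight-term decomposition of the variance estimator, four lemmas, and more than twenty mixed moments.

We avoid the ratio. If $\hat\theta$ has standard error $\hat\sigma/\sqrt{nh}$ and $z$ is the critical value, coverage is decided by the signs of
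$$U_\pm=\sqrt{nh}\,(\hat\theta-\theta)\mp z\hat\sigma .$$
Three observations then suffice. First, the leading fluctuation of $\hat\sigma$ is itself a sum and merges with the numerator. What remains is a small quadratic form, which only shifts the first and third cumulants. Second, integration by parts shows that the characteristic function of $U_\pm$ is negligible at large frequencies. Third, small frequencies need no Cramér condition, so there we may condition on the covariates. Regression then has the same form as density estimation.

We obtain CCF's Theorem 1 under its original hypotheses, with one polynomial and one sign corrected. We obtain their Theorem 2 with a four-term formula for its main constant, under condition (4) below. That condition follows from the bias rates CCF work with, except for robust bias correction with a vanishing bandwidth ratio. In that regime we show that the printed statement can fail.

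The ingredients have a long history. The density expansions originate with Hall (1991, 1992b), and the multivariate route with Bhattacharya and Ghosh (1978). Calonico, Cattaneo, and Farrell (2022) give uniform versions for regression. Rewriting a Studentized event at a fixed critical value goes back to Chung (1946) and is common in work on self-normalized sums. Expanding a characteristic function around a linear part is the method of Callaert, Janssen, and Veraverbeke (1980) and Bickel, Götze, and van Zwet (1986). Bentkus, Götze, and van Zwet (1997) show that Cramér's condition on the linear part alone does not in general give the accuracy needed here, and Götze and Bloznelis (2021, Remark 4) discuss a relative of our condition (3). The integration by parts is the standard non-stationary phase estimate. For fixed-design regression, see Neumann (1995).

Sections 2 and 3 state the results for densities and local polynomials, and Section 4 concludes. All proofs are in the supplement that follows the references.

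## 2 Density Estimation and Inference

Throughout, $x$ is fixed, $h,b\to0$, $s=\sqrt{nh}\to\infty$, $\rho=h/b$ is bounded, and $z=\Phi^{-1}(1-\alpha/2)$. For a function $F$ of one observation, write
$$\langle F\rangle=h^{-1}\mathbb E[F],\qquad \langle F\rangle_n=s^{-2}\sum_{i=1}^nF_i .$$

Let $K$ be a kernel of order $k$, let $L$ be the kernel used to estimate the bias, and set
$$M(u)=K(u)-\rho^{1+k}\mu_{K,k}L^{(k)}(\rho u),\qquad \mu_{K,k}=\int u^kK(u)\,du/k! .$$
With kernels evaluated at $(x-X_i)/h$, the original and bias-corrected estimators of $f=f(x)$ are $\langle K\rangle_n$ and $\langle M\rangle_n$. Define
$$\eta_{\tt us}=s(\langle K\rangle-f),\qquad \sigma_{\tt us}^2=\langle K^2\rangle-h\langle K\rangle^2,\qquad \hat\sigma_{\tt us}^2=\langle K^2\rangle_n-h\langle K\rangle_n^2,$$
and define $\eta_{\tt bc}$, $\sigma^2_{\tt rbc}$, $\hat\sigma^2_{\tt rbc}$ likewise from $M$. The three intervals are
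$$I_{\tt us}=[\langle K\rangle_n\pm z\hat\sigma_{\tt us}/s],\quad I_{\tt bc}=[\langle M\rangle_n\pm z\hat\sigma_{\tt us}/s],\quad I_{\tt rbc}=[\langle M\rangle_n\pm z\hat\sigma_{\tt rbc}/s].$$

### 2.1 Higher Order Expansions of Coverage Error

We need only the following parts of CCF's assumptions.

**Assumption 2.1 (Data-generating process).** The $X_i$ are i.i.d., with a density that is positive and continuous near $x$.

**Assumption 2.2 (Kernels).** $K$ and $L^{(k)}$ are bounded and compactly supported.

**Assumption 2.3 (Cramér's condition).** Let $N$ be the kernel that centers the interval, either $K$ or $M$. For each $\xi>0$ there is $c>0$ such that, for large $n$,
$$\bigl|\mathbb E\exp\{\mathrm i(t_1N+t_2N^2)\}\bigr|\le1-ch\qquad\text{whenever }t_1^2+t_2^2>\xi. \tag{1}$$

This is the condition in CCF's Section S.I.3, with the Jacobian $h$ restored to the integral displayed there.

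With $\vartheta_{N,j}=\int N(u)^jdu$, let
$$q_1(N)=\frac{\vartheta_{N,4}}{\vartheta_{N,2}^2}\frac{z^3-3z}{6}-\frac{\vartheta_{N,3}^2}{\vartheta_{N,2}^3}\frac{z^5+2z^3-3z}{9},\qquad q_2(N)=-\frac z{\vartheta_{N,2}},\qquad q_3(N)=\frac{\vartheta_{N,3}}{\vartheta_{N,2}^2}\frac{2z^3}3, \tag{2}$$
and let $\mathcal R(N,\eta)=\{s^{-2}q_1(N)+\eta^2q_2(N)+s^{-1}\eta\,q_3(N)\}\,\phi(z)/f$.

**Theorem 1.** *Let Assumptions 2.1–2.3 hold.*

**(a)** *If $\eta_{\tt us}\to0$, then*
$$\mathbb P[f\in I_{\tt us}]=1-\alpha+\mathcal R(K,\eta_{\tt us})+o(s^{-2}+\eta_{\tt us}^2).$$

**(b)** *If $\eta_{\tt bc}\to0$ and $\rho\to0$, then, with $\lambda=\sigma_{\tt rbc}^2/\sigma_{\tt us}^2-1$,*
$$\mathbb P[f\in I_{\tt bc}]=1-\alpha+\mathcal R(K,\eta_{\tt bc})-\lambda z\phi(z)\{1+o(1)\}+o(s^{-2}+\eta_{\tt bc}^2).$$

**(c)** *If $\eta_{\tt bc}\to0$ and $\rho\to\bar\rho<\infty$, then*
$$\mathbb P[f\in I_{\tt rbc}]=1-\alpha+\mathcal R(M,\eta_{\tt bc})+o(s^{-2}+\eta_{\tt bc}^2).$$

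The remainders are written additively, as in CCF's supplement. Expanding the variance of $M$ gives their form $\lambda=\rho^{1+k}(\Omega_1+\rho^k\Omega_2)$, where
$$\Omega_1=-2\mu_{K,k}\frac{\operatorname{Cov}[K,L^{(k)}]}{\mathbb V[K]},\qquad \Omega_2=\rho\,\mu_{K,k}^2\frac{\mathbb V[L^{(k)}]}{\mathbb V[K]},$$
and $L^{(k)}$ is evaluated at $(x-X_i)/b$.

The statement differs from the printed one in two places, neither of which affects the rates. First, CCF's $q_1$ has $z^5-4z^3+15z$ where (2) has $z^5+2z^3-3z$. The latter is the polynomial familiar from Student's statistic (Hall, 1992a, Chapter 2). Second, their main text gives the $\lambda$ term a plus sign. Their supplement has the minus sign, which is correct, since understating the variance lowers coverage.

## 3 Local Polynomial Estimation and Inference

Let $Y=m(X)+\varepsilon$, with $\mathbb E[\varepsilon|X]=0$ and $v(X)=\mathbb V[Y|X]$. Fix degrees $q>p$, and put $X_h=(X-x)/h$ and $X_b=(X-x)/b$. We abbreviate
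$$K=K(X_h),\quad r_p=(1,X_h,\dots,X_h^p)',\qquad L=\rho L(X_b),\quad r_q=(1,X_b,\dots,X_b^q)'.$$
Note the factor $\rho$ absorbed into $L$. Let $\Gamma_p=\langle Kr_pr_p'\rangle_n$, $\Gamma_q=\langle Lr_qr_q'\rangle_n$, and $\Lambda=\langle Kr_pX_h^{p+1}\rangle_n$. With unit vectors $e_0,e_1,\dots$, define the weights
$$\hat w_p=\Gamma_p^{-1}Kr_p,\quad \hat w_q=\Gamma_q^{-1}Lr_q,\quad \hat\ell_{\tt us}=e_0'\hat w_p,\quad \hat\ell_{\tt bc}=\hat\ell_{\tt us}-\rho^{p+1}(e_0'\Gamma_p^{-1}\Lambda)\,e_{p+1}'\hat w_q .$$
The original and bias-corrected estimators of $m(x)$ are $\langle\hat\ell_{\tt us}Y\rangle_n$ and $\langle\hat\ell_{\tt bc}Y\rangle_n$. Weights without hats use the expectations of $\Gamma_p$, $\Gamma_q$, and $\Lambda$. The scaled biases are $\eta_\bullet=s(\langle\ell_\bullet Y\rangle-m(x))$.

### 3.1 Variance Estimation

CCF's fixed-$n$ variance estimators are
$$\hat\sigma_{\tt us}^2=\bigl\langle\hat\ell_{\tt us}^2(Y-r_p'\langle\hat w_pY\rangle_n)^2\bigr\rangle_n,\qquad \hat\sigma_{\tt rbc}^2=\bigl\langle\hat\ell_{\tt bc}^2(Y-r_q'\langle\hat w_qY\rangle_n)^2\bigr\rangle_n .$$
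Their targets are $\tilde\sigma_{\tt us}^2=\langle\ell_{\tt us}^2v\rangle$ and $\tilde\sigma_{\tt rbc}^2=\langle\ell_{\tt bc}^2v\rangle$. The intervals are formed as in Section 2, and may be defined arbitrarily when a matrix is singular.

### 3.2 Higher Order Expansions of Coverage Error

The point $x$ may be interior or an endpoint of the support. For a given interval, $\ell$ denotes the weight in its center and $\ell_*$ the weight in its standard error.

**Assumption 3.1 (Data-generating process).** The data are i.i.d. Near $x$, the density of $X$ and the function $v$ are continuous and bounded away from zero, $m$ has $q+1$ bounded derivatives, and $\mathbb E[|Y|^{8+2\delta}|X]$ is bounded for some $\delta\in(0,1]$.

**Assumption 3.2 (Kernels).** $K$ and $L$ are bounded, even, and positive on their compact supports, apart from null sets.

**Assumption 3.3 (Cramér's condition).** Let $Z^0$ list the entries of $Kr_pr_p'$ and $Kr_p(Y-m(x))$. For the bias-corrected intervals, add those of $Kr_pX_h^{p+1}$, $Lr_qr_q'$, and $Lr_q(Y-m(x))$. Let $\psi=\ell\cdot(Y-m(x))$ and $\Xi=(Z^0,\ell_*^2\varepsilon^2)$. For each $\xi>0$ there is $c>0$ such that, for large $n$,
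$$\bigl|\mathbb E\exp\{\mathrm i\tau(\psi+e'\Xi)\}\bigr|\le1-ch\qquad\text{whenever }|\tau|\ge\xi,\ |e|\le c. \tag{3}$$

CCF (Section S.II.3) impose this bound on all linear combinations of a longer list whose coefficient vectors stay away from zero. The combinations in (3) are among these, since their coefficient on $K\varepsilon$ stays away from zero. So (3) asks for less, and it is unaffected by the linear dependencies in their list.

Let $\zeta=h^{p+1}$ for $I_{\tt us}$ and $I_{\tt bc}$, and let $\zeta=h^{p+1}b+b^{q+1}$ for $I_{\tt rbc}$. Parts (a) and (c) below require
$$\zeta^2=o(s^{-2}+\eta^2). \tag{4}$$
For $I_{\tt us}$, CCF take $\eta_{\tt us}\asymp sh^{p+1}$, and their proof uses $sh^{p+1}\to0$. Either statement implies (4). For $I_{\tt rbc}$ with $\bar\rho>0$, their stated rates give $s^{-2}+\eta^2\ge2|\eta|/s\gtrsim h^{p+3}$, which again implies (4). For $I_{\tt rbc}$ with $\bar\rho=0$, (4) is an additional restriction, and Remark 1 shows that it cannot be omitted.

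Given $(\ell,w,r,\tilde\sigma)$, let $D=\langle\ell^2rr'\rangle$ and $\bar w=\langle\ell wv\rangle$, and define
$$\begin{aligned}
q_1&=\frac{\langle\ell^4\varepsilon^4\rangle}{\tilde\sigma^4}\frac{z^3-3z}6-\frac{\langle\ell^3\varepsilon^3\rangle^2}{\tilde\sigma^6}\frac{z^5+2z^3-3z}9\\
&\quad+\frac{\operatorname{tr}(D\langle ww'v\rangle)-2\langle\ell^2r'wv\rangle}{\tilde\sigma^2}\,z+\frac{\bar w'D\bar w-2\bar w'\langle\ell^3rv\rangle}{\tilde\sigma^4}\,(z^3-z),\\
q_2&=-\frac z{\tilde\sigma^2},\qquad q_3=\frac{\langle\ell^3\varepsilon^3\rangle}{\tilde\sigma^4}\frac{2z^3}3 .
\end{aligned}\tag{5}$$
Let $\mathcal R_{\tt us}(\eta)$ and $\mathcal R_{\tt rbc}(\eta)$ equal $\{s^{-2}q_1+\eta^2q_2+s^{-1}\eta q_3\}\phi(z)$, computed from $(\ell_{\tt us},w_p,r_p,\tilde\sigma_{\tt us})$ and $(\ell_{\tt bc},w_q,r_q,\tilde\sigma_{\tt rbc})$ respectively.

**Theorem 2.** *Let Assumptions 3.1–3.3 hold.*

**(a)** *If $\eta_{\tt us}\to0$ and (4) holds, then*
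$$\mathbb P[m(x)\in I_{\tt us}]=1-\alpha+\mathcal R_{\tt us}(\eta_{\tt us})+o(s^{-2}+\eta_{\tt us}^2).$$

**(b)** *If $\eta_{\tt bc}\to0$ and $\rho\to0$, then $\lambda=\tilde\sigma_{\tt rbc}^2/\tilde\sigma_{\tt us}^2-1$ is $O(\rho^{p+2})$ and*
$$\mathbb P[m(x)\in I_{\tt bc}]=1-\alpha+\mathcal R_{\tt us}(\eta_{\tt bc})-\lambda z\phi(z)+o(s^{-2}+\eta_{\tt bc}^2+\rho^{p+2}).$$

**(c)** *If $\eta_{\tt bc}\to0$, $\rho\to\bar\rho<\infty$, and (4) holds, then*
$$\mathbb P[m(x)\in I_{\tt rbc}]=1-\alpha+\mathcal R_{\tt rbc}(\eta_{\tt bc})+o(s^{-2}+\eta_{\tt bc}^2).$$

CCF write $\lambda$ as $\rho^{p+2}(\Omega_{1,\tt bc}+\rho^{p+1}\Omega_{2,\tt bc})$, and its sign is corrected as before. Their condition $\eta\log(nh)\to0$ is relaxed to $\eta\to0$. The constants $q_2$ and $q_3$ have the same form as theirs. Our $q_1$ replaces a twelve-term expression that cannot be exact as printed, because its first term changes when $Y$ is rescaled.

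## 4 Conclusion

A coverage probability involves only two critical values, and fixing them turns Studentization into a small perturbation of a scalar sum. The expansions of the whole distribution function, which CCF use as an intermediate step, can therefore be bypassed, and we do not reprove them.

---

# Supplement

Part S.I proves a generic expansion and Theorem 1. Part S.II applies the same expansion to regression. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

# Part S.I: Kernel Density Estimation and Inference

## S.I.1 Notation and Assumptions

Consider an interval $[\hat\theta\pm z\hat\sigma/s]$ for a parameter $\theta$, and fix $\delta\in(0,1]$. The first assumption below controls large frequencies and the second controls small ones. All vectors have fixed dimension.

**Assumption S.1 (Smooth function of averages).** There are i.i.d. vectors $Z_i=(Z_i^0,Z_i^1)\in\mathbb R^d$ with $\mathbb E|Z_i|^j\le Ch$ for $1\le j\le4+\delta$ such that, with $\Delta=(\Delta^0,\Delta^1)=s^{-1}\sum_i(Z_i-\mathbb EZ_i)$,
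$$\hat\theta-\theta=g_0(\Delta^0/s),\qquad\hat\sigma=g_1(\Delta/s)\qquad\text{when }|\Delta/s|\le c .$$
On this ball the derivatives of $g_0$ and $g_1$ of each order are bounded uniformly in $n$. For some pair $(\psi,\Xi)$ obeying (3), with $Z^0$ a subvector of $\Xi$, and for some nonrandom vectors $e=o(1)$ and $\tilde e=O(1)$,
$$\nabla g_0(0)'Z^0=\psi+e'Z^0,\qquad \mathbb E\bigl|\nabla g_1(0)'Z-\tilde e'\Xi\bigr|=o(h). \tag{S.1}$$

Since $|\mathbb Ee^{\mathrm i\psi}|\ge1-\mathbb V[\psi]/2$, condition (3) implies
$$\mathbb V[\psi]\ge ch. \tag{S.2}$$

**Assumption S.2 (Quadratic variance estimator).** There are a $\sigma$-field $\mathcal X$ and an event $\mathcal E\in\mathcal X$, with $\mathbb P[\mathcal E^c]=O(s^{-2-\delta})$, on which
$$s(\hat\theta-\theta)=\sigma(S+\beta),\qquad\hat\sigma^2=\sigma_*^2\{1+V/s+Q(W)/s^2\}.$$
Here $\sigma,\sigma_*\in[c,C]$, the scalar $\beta$, and the quadratic form $Q$ are $\mathcal X$-measurable, and $Q$ has bounded coefficients. Given $\mathcal X$, the vector $J=(S,V,W)$ is a sum of independent mean-zero vectors $J_i=(S_i,V_i,W_i)$. Uniformly on $\mathcal E$, we have $\mathbb E_{\mathcal X}S^2=1$ and
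$$\sum_i\mathbb E_{\mathcal X}|J_i|^j\le Cs^{2-j}\quad(2\le j\le4+\delta),\qquad \sum_i\mathbb E_{\mathcal X}\{V_i-s(S_i^2-\mathbb E_{\mathcal X}S_i^2)\}^2=o(1). \tag{S.3}$$

For densities, $\mathcal X$ is trivial and $\mathcal E$ is the whole sample space.

## S.I.2 Main Result: A Generic Expansion

Define the bounded quantities
$$y=z\sigma_*/\sigma,\qquad\gamma_j=s^{j-2}\sum_i\mathbb E_{\mathcal X}S_i^j\ \ (j=3,4),\qquad Q_0=\mathbb E_{\mathcal X}Q(W),\qquad Q_1=Q(\mathbb E_{\mathcal X}[SW]).$$

**Proposition 1.** *Under Assumptions S.1 and S.2, the coverage probability is $\mathbb E[\mathcal C\mid\mathcal E]+o(s^{-2})$, where, uniformly on $\mathcal E$,*
$$\begin{aligned}
\mathcal C=2\Phi(y)-1&+\frac{\phi(y)}{s^2}\Bigl\{\gamma_4\frac{y^3-3y}6-\gamma_3^2\frac{y^5+2y^3-3y}9+Q_0y+Q_1(y^3-y)\Bigr\}\\
&+\phi(y)\Bigl\{-\beta^2y+\frac{\gamma_3\beta}s\frac{2y^3}3\Bigr\}+o(s^{-2}+\beta^2)+O(|\beta|^3).
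\end{aligned}\tag{S.4}$$

## S.I.3 Proof of Theorem 1

Let $(N,N_*)$ be $(K,K)$, $(M,K)$, or $(M,M)$ in parts (a), (b), and (c), and let $\eta$ be the corresponding bias. Both kernels are bounded, and $\langle|M-K|\rangle=O(\rho^k)$. Hence $\langle|N|\rangle\le C$ and $\langle|N-N_*|\rangle\to0$ in every case.

Take $\psi=N$ and $\Xi=(N,N^2)$, so that (1) implies (3). Put $\sigma^2=\mathbb V[N]/h$ and $\sigma_*^2=\mathbb V[N_*]/h=\sigma^2+o(1)$. By (S.2), both are bounded away from zero.

Assumption S.1 holds with $Z^0=N$ and $Z^1=(N_*,N_*^2)$. Indeed, $g_0$ is affine with slope one, and
$$\nabla g_1(0)'Z=(N_*^2-2h\langle N_*\rangle N_*)/(2\sigma_*)$$
is within $o(h)$ of $N^2/(2\sigma_*)$ in $L^1$.

For Assumption S.2, take $\beta=\eta/\sigma$ and
$$S_i=\frac{N_i-\mathbb EN}{s\sigma},\qquad W_i=\frac{N_{*i}-\mathbb EN_*}{s\sigma_*},\qquad V_i=s(W_i^2-n^{-1}),\qquad Q(W)=-hW^2 .$$
The required form of $\hat\sigma^2$ is the identity $\hat\sigma^2=\sigma_*^2(\sum_iW_i^2-W^2/n)$. The bounds (S.3) follow from the first paragraph.

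A change of variables gives $\langle N^j\rangle=f\vartheta_{N,j}+o(1)$. Therefore
$$\sigma^2=f\vartheta_{N,2}+o(1),\qquad\gamma_j=\frac{f\vartheta_{N,j}}{(f\vartheta_{N,2})^{j/2}}+o(1),\qquad Q_0,Q_1=O(h).$$
In (a) and (c) we have $y=z$, and (S.4) is the claim. In (b) we have $\vartheta_{M,j}\to\vartheta_{K,j}$ and $y=z(1+\lambda)^{-1/2}$ with $\lambda\to0$. Thus $2\Phi(y)-1=1-\alpha-\lambda z\phi(z)+O(\lambda^2)$, and the claim follows again. ∎

## S.I.4 Proof of Proposition 1

We use Esseen's smoothing inequality (Petrov, 1975, Chapter V, Theorem 2). Let $F$ be a distribution function, and let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. Write $\hat F,\hat G$ for their Fourier–Stieltjes transforms. Then, for an absolute constant $C$ and all $T>0$,
$$\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{C\sup|G'|}T .$$

Let $U_\pm=s(\hat\theta-\theta)\mp z\hat\sigma$. The coverage probability is exactly $\mathbb P[U_+\le0]-\mathbb P[U_-<0]$.

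Let $F$ be the distribution function of $U_\pm$ given $\mathcal E$. Let $G(u)=\mathbb E[G_{\pm y}(u/\sigma)\mid\mathcal E]$, with $G_y$ defined in (S.5) below. Then $|\hat G(t)|\le Ce^{-ct^2}$ and $|G'|\le C$. Take $T=As^2$ with $A$ fixed, and put $a=\delta/10$.

By Lemma 2, the range $|t|\le s^a$ contributes $O(s^{9a-2-\delta})=o(s^{-2})$ to the integral. Conditioning on $\mathcal E$ changes probabilities and characteristic functions by $O(s^{-2-\delta})$. So, by Lemma 3, the remaining range contributes $O(s^{-2-\delta}\log s)$.

Hence $\limsup_n s^2\sup|F-G|\le C/A$ for every $A$, that is, $\sup|F-G|=o(s^{-2})$. Since $G$ is continuous, the same bound holds for left limits. The proposition follows with $\mathcal C=G_y(0)-G_{-y}(0)$, which is evaluated in Section S.I.4.2. ∎

### S.I.4.1 Lemmas

**Lemma 1.** *Let $Z_i$ be i.i.d. with $\mathbb E|Z_i|^j\le Ch$ for $1\le j\le4+\delta$, and define $\Delta$ as above. Then $\mathbb E|\Delta|^4\le C$, and $\mathbb P[|\Delta|>R]=O(s^{-2-\delta})$ for $R=C_0\log s$ with $C_0$ large.*

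*Proof.* The summands $\Delta_i$ of $\Delta$ obey $n\mathbb E|\Delta_i|^j\le Cs^{2-j}$. Expanding the fourth power gives the first claim.

Outside an event of probability $O(s^{-2-\delta})$, all $|\Delta_i|\le1$. Let $u$ be plus or minus a coordinate of $\Delta_i1\{|\Delta_i|\le1\}$. Because $\Delta_i$ is centered, $\mathbb Eu\le\mathbb E|\Delta_i|^2$. So $\mathbb Ee^u\le1+\mathbb Eu+\mathbb Eu^2\le1+C/n$. The truncated sums thus have bounded exponential moments, and Markov's inequality gives the second claim. ∎

For the next lemma we work conditionally on $\mathcal X$, on the event $\mathcal E$, and allow $y$ to have either sign. Put
$$U_y=S+\beta-y\{1+V/s+Q(W)/s^2\}^{1/2},\qquad\bar S=S-\frac{yV}{2s},\qquad P(J)=y\Bigl\{\frac{V^2}8-\frac{Q(W)}2\Bigr\},$$
so that $U_\pm=\sigma U_{\pm y}$. Let $\bar\kappa_j$ be the cumulants of the scalar sum $\bar S$, and set
$$\kappa_1=\beta-y+s^{-2}\mathbb EP(J),\qquad\kappa_2=\bar\kappa_2,\qquad\kappa_3=\bar\kappa_3+6s^{-2}P(\mathbb E[SJ]),\qquad\kappa_4=\bar\kappa_4 .$$
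By (S.3), $\kappa_2=1+O(s^{-1})$, $\kappa_3=O(s^{-1})$, and $\kappa_4=O(s^{-2})$. Define $G_y$ by $G_y(-\infty)=0$ and
$$\hat G_y(t)=e^{\mathrm i\kappa_1t-\kappa_2t^2/2}\Bigl\{1+\frac{\kappa_3(\mathrm it)^3}6+\frac{\kappa_4(\mathrm it)^4}{24}+\frac{\kappa_3^2(\mathrm it)^6}{72}\Bigr\}. \tag{S.5}$$

**Lemma 2 (Small frequencies).** *Under Assumption S.2, $|\mathbb Ee^{\mathrm itU_y}-\hat G_y(t)|\le C(|t|+|t|^9)s^{-2-\delta}$ for $|t|\le s^{1/3}$.*

*Proof.* For $u\ge-1$,
$$|\sqrt{1+u}-1-u/2+u^2/8|\le C\min(u^2,|u|^3).$$
At $u=V/s+Q(W)/s^2$, the right side is at most $C(|V|^3s^{-3}+Q(W)^2s^{-4})$. Since $\mathbb E|J|^4\le C$ by (S.3), $U_y$ is within $O(s^{-3})$ of $\beta-y+\bar S+s^{-2}P(J)$ in $L^1$. Therefore
$$\mathbb Ee^{\mathrm itU_y}=e^{\mathrm it(\beta-y)}\,\mathbb E\bigl[e^{\mathrm it\bar S}\{1+\mathrm its^{-2}P(J)\}\bigr]+O(|t|s^{-3}). \tag{S.6}$$

Let $\chi_i=\mathbb Ee^{\mathrm it\bar S_i}$. By (S.3), $|t|\,\|J_i\|_{4+\delta}\le Cs^{-1/6}$, so every $\chi_i$ is close to one. Expanding $\log\chi_i$ and summing gives
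$$\log\mathbb Ee^{\mathrm it\bar S}=\sum_{j=2}^4\bar\kappa_j\frac{(\mathrm it)^j}{j!}+O(|t|^{4+\delta}s^{-2-\delta}). \tag{S.7}$$

Next let $\mu_i=\mathbb E[J_ie^{\mathrm it\bar S_i}]/\chi_i$ and $\Sigma_i=\mathbb E[J_iJ_i'e^{\mathrm it\bar S_i}]/\chi_i-\mu_i\mu_i'$. Independence gives the identity
$$\mathbb E[JJ'e^{\mathrm it\bar S}]=\mathbb Ee^{\mathrm it\bar S}\Bigl\{\sum_i\Sigma_i+\Bigl(\sum_i\mu_i\Bigr)\Bigl(\sum_i\mu_i\Bigr)'\Bigr\}.$$
Here $\mu_i=\mathrm it\,\mathbb E[\bar S_iJ_i]+O(t^2\mathbb E|J_i|^3)$ and $\Sigma_i=\mathbb E[J_iJ_i']+O(|t|\,\mathbb E|J_i|^3)$. Also $\mathbb E[\bar SJ]=\mathbb E[SJ]+O(s^{-1})$. As $P$ is a quadratic form,
$$\mathbb E[P(J)e^{\mathrm it\bar S}]=\mathbb Ee^{\mathrm it\bar S}\bigl\{\mathbb EP(J)+(\mathrm it)^2P(\mathbb E[SJ])+O((1+|t|^3)/s)\bigr\}.$$

Substituting this and (S.7) into (S.6) shows that $\mathbb Ee^{\mathrm itU_y}$ equals $\exp\{\sum_{j=1}^4\kappa_j(\mathrm it)^j/j!\}$ up to the stated error. Expanding the exponential of the cubic and quartic terms gives (S.5), with a further error $O((|t|^7+|t|^9)s^{-3})$. ∎

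**Lemma 3 (Large frequencies).** *Under Assumption S.1, for each fixed $A$, we have $|\mathbb Ee^{\mathrm itU_\pm}|=O(s^{-2-\delta})$ uniformly over $s^a\le|t|\le As^2$. The expectation here is unconditional.*

*Proof.* Take $R$ from Lemma 1. For $|\Delta|\le2R$ we have $U_\pm=g(\Delta)$, where $g(u)=sg_0(u^0/s)\mp zg_1(u/s)$. Write $g(u)=g(0)+\nabla g(0)'u+\tilde g(u)$.

Fix a smooth function $\Upsilon$ that equals one on the unit ball and vanishes outside the ball of radius two. Fourier inversion gives
$$\Psi(u):=e^{\mathrm it\tilde g(u)}\Upsilon(u/R)=\int\hat\Psi(\nu)e^{\mathrm i\nu'u}\,d\nu .$$
By Lemma 1 and independence,
$$|\mathbb Ee^{\mathrm itU_\pm}|\le\int|\hat\Psi(\nu)|\,|\mathbb Ee^{\mathrm i\Theta_\nu}|^n\,d\nu+O(s^{-2-\delta}),\qquad\Theta_\nu=(t\nabla g(0)+\nu)'Z/s. \tag{S.8}$$

*The transform $\hat\Psi$ is concentrated on a box.* Set $B_j=R(1+|t|/s)$ for coordinates belonging to $Z^0$, and $B_j=R(1+|t|/s^2)$ for the others. For $|u|\le2R$ and each $l\ge1$, $\partial_j^l\tilde g$ is $O(R/s)$ in the first case and $O(R/s^2)$ in the second. Hence $|\partial_j^l\Psi|\le C_lB_j^l$. Integrating by parts $l$ times in a single coordinate gives
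$$|\hat\Psi(\nu)|\le C_lR^d\bigl(\max_j|\nu_j|/B_j\bigr)^{-l},\qquad l\ge0 .$$
Each $B_j$ is at most a fixed power of $s$. Taking $l$ large, the integral of $|\hat\Psi|$ outside the box $\{|\nu_j|\le s^{a/2}B_j\text{ for all }j\}$ is $O(s^{-3})$. The integral inside the box is at most a fixed power of $s$.

*On the box, the other factor is exponentially small.* There $\nu/t\to0$ and $\nu^1/s\to0$ uniformly. Put $\tau=t/s$. By (S.1), $\Theta_\nu=\tau\{\psi+o(1)'Z\}$, where $o(1)$ denotes a nonrandom vanishing vector. By (S.2), the variable in braces has variance at least $ch$, and its second and third absolute moments are $O(h)$. A Taylor expansion therefore gives a fixed $\xi>0$ such that
$$|\mathbb Ee^{\mathrm i\Theta_\nu}|\le1-c\tau^2h\qquad\text{for }|\tau|\le\xi .$$
For $|\tau|\ge\xi$, write instead
$$\Theta_\nu=\tau\Bigl\{\psi+\Bigl(e+\frac{\nu^0}t\Bigr)'Z^0\mp\frac zs\tilde e'\Xi\Bigr\}+\Bigl[\frac{(\nu^1)'Z^1}s\mp\frac{zt}{s^2}\bigl(\nabla g_1(0)'Z-\tilde e'\Xi\bigr)\Bigr].$$
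Condition (3) applies to the first term. The second has $L^1$ norm $o(h)$, because $|t|\le As^2$. So $|\mathbb Ee^{\mathrm i\Theta_\nu}|\le1-ch+o(h)$.

In both cases $|\mathbb Ee^{\mathrm i\Theta_\nu}|^n\le\exp\{-c\min(t^2,s^2)\}\le\exp(-cs^{2a})$. The integral in (S.8) is thus $O(s^{-3})$. ∎

### S.I.4.2 Computing the Terms of the Expansion

We again condition on $\mathcal X$. Let $H_2(u)=u^2-1$, $H_3(u)=u^3-3u$, and $H_5(u)=u^5-10u^3+15u$. Inverting (S.5) gives
$$G_y(0)=\Phi(u)-\phi(u)\Bigl\{\frac{k_3}6H_2(u)+\frac{k_4}{24}H_3(u)+\frac{k_3^2}{72}H_5(u)\Bigr\},\qquad u=-\frac{\kappa_1}{\kappa_2^{1/2}},\quad k_j=\frac{\kappa_j}{\kappa_2^{j/2}} .$$

Put $\gamma=\mathbb E[SV]$ and $\omega=s^2\sum_i\mathbb V[S_i^2]$. By (S.3) and Cauchy–Schwarz, $\gamma=\gamma_3+o(1)$, and both $\mathbb EV^2$ and $s\sum_i\mathbb E[S_i^2V_i]$ equal $\omega+o(1)$. Up to $o(s^{-2})$,
$$\begin{aligned}
\kappa_1&=\beta-y+\frac y{s^2}\Bigl(\frac\omega8-\frac{Q_0}2\Bigr),&\kappa_2&=1-\frac{y\gamma}s+\frac{y^2\omega}{4s^2},\\
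\kappa_3&=\frac{\gamma_3}s+\frac y{s^2}\Bigl(\frac{3\gamma_3^2}4-\frac{3\omega}2-3Q_1\Bigr),&\kappa_4&=\frac{3\omega-2\gamma_4}{s^2}.
\end{aligned}$$

Since $G_y$ is bounded, (S.4) is trivial when $|\beta|>1$. Suppose $|\beta|\le1$, and discard terms that are $o(s^{-2}+\beta^2)+O(|\beta|^3)$. Then $k_3=\kappa_3+3y\gamma_3^2/(2s^2)$, $k_4=\kappa_4$, and $u=y+u_1+u_2$, where
$$u_1=\frac{y^2\gamma}{2s}-\beta,\qquad u_2=-\frac{y\gamma_3\beta}{2s}+\frac{3y^3\gamma_3^2-(y^3+y)\omega+4yQ_0}{8s^2}.$$

Expand $G_y(0)$ around $u=y$, using $(\phi H_2)'=-\phi H_3$ and evaluating each $H_j$ at $y$. The leading term is $\Phi(y)$. The first-order term, $\phi(y)\{u_1-\gamma_3H_2/(6s)\}$, is even in $y$ and cancels from $G_y(0)-G_{-y}(0)$. The second-order term is $\phi(y)$ times
$$u_2-\frac{yu_1^2}2+\frac{\gamma_3u_1H_3}{6s}-\frac1{s^2}\Bigl\{\Bigl(\frac{3\gamma_3^2}8-\frac\omega4-\frac{Q_1}2\Bigr)yH_2+\frac{3\omega-2\gamma_4}{24}H_3+\frac{\gamma_3^2}{72}H_5\Bigr\}.$$
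Here $\gamma$ may be replaced by $\gamma_3$, and the coefficients are as follows.

| Term | Coefficient |
|---|---|
| $\beta^2$ | $-y/2$ |
| $\gamma_3\beta/s$ | $-y/2+y^3/2-H_3/6=y^3/3$ |
| $\gamma_4/s^2$ | $H_3/12$ |
| $\gamma_3^2/s^2$ | $3y^3/8-y^5/8+y^2H_3/12-3yH_2/8-H_5/72=-(y^5+2y^3-3y)/18$ |
| $\omega/s^2$ | $-(y^3+y)/8+yH_2/4-H_3/8=0$ |
| $Q_0/s^2$ | $y/2$ |
| $Q_1/s^2$ | $yH_2/2$ |

All are odd in $y$, so they double in the difference. This is (S.4). ∎

# Part S.II: Local Polynomial Estimation and Inference

## S.II.1 Notation

Subtracting a constant from $Y$, we may take $m(x)=0$. Let $(\hat w,r)$ be the pair used for the residuals: $(\hat w_p,r_p)$ in (a) and (b), and $(\hat w_q,r_q)$ in (c).

Let $\bar K=K+L$, or just $K$ in (a). This envelope is bounded, and $\mathbb E\bar K\le Ch$. Assumptions 3.1 and 3.2 make $\mathbb E\Gamma_p$ and $\mathbb E\Gamma_q$ uniformly positive definite, so all population weights are bounded by $C\bar K$. In every case $|\ell-\ell_*|\le o(1)\bar K$. By (S.2), $\tilde\sigma^2=\langle\ell^2v\rangle=\mathbb V[\psi]/h+o(1)$ is bounded away from zero.

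## S.II.2 Proof of Theorem 2

*Assumption S.1.* The center of the interval is a rational function of $\langle Z^0\rangle_n$. It is linear in $\langle Kr_pY\rangle_n$ and $\langle Lr_qY\rangle_n$, and differentiating in these averages produces $\psi=\ell Y$. Its other first derivatives vanish in the limit, because $\langle Kr_pY\rangle$ and $\langle Lr_qY\rangle$ are $o(1)$. This is the first half of (S.1).

Expanding the squares shows that $\hat\sigma^2$ is rational in $\langle Z^0\rangle_n$ and linear in finitely many further averages $\langle Z^1\rangle_n$. Since $|Z|\le C\bar K(1+Y^2)$, the moment bound holds. At the population averages, $\hat\sigma^2$ equals $\tilde\sigma^2+o(1)$, so its square root is smooth nearby. Its differential, applied to $Z$, is $\ell_*^2(Y-r'\langle wY\rangle)^2$ plus a bounded linear combination of $Z^0$. The first term is within $o(h)$ of $\ell_*^2\varepsilon^2$ in $L^1$. This is the second half of (S.1).

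*Assumption S.2.* Let $\mathcal X$ be generated by the covariates, and let $\tilde m=m(X)-r'\langle\hat w\,m(X)\rangle_n$. Define
$$\sigma^2=\langle\hat\ell^2v\rangle_n,\qquad\sigma_*^2=\langle\hat\ell_*^2(v+\tilde m^2)\rangle_n,\qquad\sigma S=s\langle\hat\ell\varepsilon\rangle_n,\qquad\sigma\beta=s\langle\hat\ell\,m(X)\rangle_n,$$
and let $W$ stack $W^{(1)}=s\langle\hat w\varepsilon\rangle_n$ and $W^{(2)}=s\langle\hat\ell_*^2r\varepsilon\rangle_n$. The residuals equal $\varepsilon+\tilde m-r'W^{(1)}/s$. Squaring them gives the required form of $\hat\sigma^2$ exactly, with
$$\begin{aligned}
\sigma_*^2V&=s\langle\hat\ell_*^2(\varepsilon^2-v+2\tilde m\varepsilon)\rangle_n-2\langle\hat\ell_*^2\tilde mr'\rangle_nW^{(1)},\\
\sigma_*^2Q(W)&=W^{(1)\prime}\langle\hat\ell_*^2rr'\rangle_nW^{(1)}-2W^{(1)\prime}W^{(2)}.
\end{aligned}$$

The $\mathcal X$-measurable quantities used here and below are built from finitely many averages $\langle F(X)\rangle_n$ with $|F|\le C\bar K$, among which we include $\langle\bar K\rangle_n$. Let $\mathcal E$ be the event that each is within $s^{-1/2}$ of its expectation. Lemma 1 gives $\mathbb P[\mathcal E^c]=O(s^{-2-\delta})$.

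On $\mathcal E$, the sample weights are bounded by $C\bar K$. Least squares reproduces polynomials, so Taylor's theorem gives $\tilde m=O(\zeta)$ wherever $\hat\ell_*\ne0$. Thus $\sigma$ and $\sigma_*$ both equal $\tilde\sigma+o(1)$, and
$$|J_i|\le C\bar K_i(1+\varepsilon_i^2)/s,\qquad|V_i-s(S_i^2-\mathbb E_{\mathcal X}S_i^2)|\le o(1)\bar K_i(1+\varepsilon_i^2)/s .$$
Since $\sum_i\bar K_i\le Cs^2$, (S.3) follows.

*Averaging (S.4) over the covariates.* Put $\epsilon_n=s^{-2}+\eta^2$, adding $\rho^{p+2}$ in part (b). Then $\zeta^2=o(\epsilon_n)$, by (4) in (a) and (c), and because $h=o(\rho)$ in (b).

Uniformly on $\mathcal E$, the quantities $\gamma_4$, $\gamma_3^2$, $Q_0$, and $Q_1$ are within $o(1)$ of the four moment ratios in $q_1$ of (5). Likewise $\gamma_3=\langle\ell^3\varepsilon^3\rangle/\tilde\sigma^3+o(1)$. In (b), $\ell_{\tt us}$ may replace $\ell_{\tt bc}$ in these ratios. It remains to treat $\beta$ and $y$.

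Let $m^\circ$ be the remainder of the Taylor polynomial of $m$ at $x$, of degree $p$ in (a) and $p+1$ otherwise. Both $\hat\ell$ and $\ell$ reproduce polynomials of that degree, so
$$\sigma\beta=s\langle\hat\ell m^\circ\rangle_n,\qquad\eta=s\langle\ell m^\circ\rangle .$$
The vectors $Kr_pm^\circ/\zeta$ and, in (b) and (c), $\rho^{p+1}Lr_qm^\circ/\zeta$ are bounded by $C\bar K$. Let $\Delta$ be the normalized sum formed from them and from the summands of the matrices in $\hat\ell$. Then $|\sigma\beta-\eta|\le C\zeta|\Delta|$ on $\mathcal E$. By Lemma 1,
$$\mathbb E\bigl[|\beta-\eta/\tilde\sigma|^4\mid\mathcal E\bigr]^{1/4}=O(\zeta)+o(|\eta|)=o(\epsilon_n^{1/2}).$$
Replacing $\beta$ by $\eta/\tilde\sigma$ in (S.4) therefore costs $o(\epsilon_n)$ in expectation, and the remainders in (S.4) also average to $o(\epsilon_n)$.

Finally, on $\mathcal E$,
$$\sigma^2-\sigma_*^2=\langle(\hat\ell-\hat\ell_*)(\hat\ell+\hat\ell_*)v\rangle_n+O(\zeta^2).$$
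The first term vanishes in (a) and (c), where we set $\lambda=0$. In (b) it is $\rho^{p+2}$ times a smooth function of averages of the kind defining $\mathcal E$, because $L/\rho$ is bounded. Its population value is $\lambda\tilde\sigma_{\tt us}^2$, so $\lambda=O(\rho^{p+2})$. In all cases, then, $\sigma^2/\sigma_*^2=1+\lambda+o(\epsilon_n)$. Hence $y\to z$ and
$$2\Phi(y)-1=1-\alpha-\lambda z\phi(z)+o(\epsilon_n),$$
uniformly on $\mathcal E$. Substituting into (S.4) proves the theorem. ∎

**Remark 1 (Condition (4) cannot be omitted from part (c)).** Let $X$ be uniform on $[-1,1]$, let $\varepsilon$ be standard Normal and independent of $X$, and take
$$x=0,\quad m(u)=u^4,\quad p=1,\quad q=3,\quad h=n^{-1/2},\quad b=1/\log n .$$

To check (3), condition on $X$. The exponent is then quadratic in $\varepsilon$, and its linear coefficient is bounded away from zero on an event of probability at least $ch$. On that event the conditional characteristic function stays away from one in modulus, because
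$$|\mathbb Ee^{\mathrm i(t_1\varepsilon+t_2\varepsilon^2)}|=(1+4t_2^2)^{-1/4}\exp\{-t_1^2/(2+8t_2^2)\}.$$

Both $\eta_{\tt bc}$ and, on $\mathcal E$, $\beta$ are $O(sh^2b)=o(s^{-1})$. So $\eta_{\tt bc}\log(nh)\to0$, and part (c) without (4) would give coverage error $O(n^{-1/2})$.

However, $\tilde m=b^4\{\pi(X_b)+o(1)\}$ on $\mathcal E$ wherever $\hat\ell_*\neq0$, where $\pi$ is the monic quartic orthogonal polynomial for the kernel $L$. This polynomial is even and has simple zeros, so $\pi(0)\ne0$. It follows that $\sigma_*^2/\sigma^2-1\sim\pi(0)^2b^8$. Assumptions S.1 and S.2 were verified without (4), so Proposition 1 applies and gives
$$\mathbb P[m(x)\in I_{\tt rbc}]-(1-\alpha)\sim z\phi(z)\,\pi(0)^2(\log n)^{-8}.$$
The bias of the residuals, which $\eta_{\tt bc}$ does not measure, dominates the coverage error. ∎
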